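# On the Noise Tolerance of $f$-Divergence Losses in Weak-to-Strong Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao et al. (2025a) propose $f$-divergence losses for weak-to-strong generalization (W2SG). They report that several of these losses, most notably the Hellinger distance, resist random flips of the teacher's soft labels. We determine how far such robustness can go for a linear head on fixed features. Among all convex generators $f$, exactly two always recover the decisions of an exact teacher at every noise rate below $1/2$: reverse KL and total variation. With the Hellinger distance, any positive noise rate can drive accuracy arbitrarily close to zero. For imperfect teachers, we give an exact formula for the worst-case error of the student. If the teacher has constant confidence and error $\varepsilon\le 1/3$, this formula is at least $3\varepsilon$ whatever $f$ is. Confidence regularization brings the error arbitrarily close to the optimal $2\varepsilon$ precisely when $f(0+)$ is finite. No transformation of the regularizer does the same for cross-entropy, so the equivalence of regularized $f$-divergence losses does not extend to shared parameters.

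## 1 Introduction

In W2SG, a strong student is fine-tuned on the predictions of a weaker teacher (Burns et al., 2023). Because these predictions are unreliable, the choice of loss matters. Yao et al. (2025a) study $f$-divergence losses under a noise model that replaces a soft label $q$ by $1-q$. In their experiments, the Hellinger distance is the most robust loss at noise rates from 10% to 40%, which they attribute in part to its boundedness. They also argue that different $f$-divergences become equivalent when a confidence regularizer is added and suitably transformed.

Their risk bounds have the same form for every $f$ and do not involve the noise rate. This leaves a question: *what is the best accuracy guarantee that an $f$-divergence loss can have under this noise, and which losses attain it?*

We answer it for linear heads on features that separate the true labels.

1. **Classification (Theorem 4.1).** With an exact teacher, reverse KL tolerates every noise rate below $1/2$. For any other generator, failure begins at the rate $\kappa/(\kappa+\Lambda)$, where $\kappa$ is the jump of $f'$ at $1$ and $\Lambda$ is the total increase of $f'$. This rate is zero for differentiable $f$, and it is $1/2$ only for total variation.
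2. **Exact worst-case error (Theorem 4.2).** Given the distribution of the teacher's margins, the worst-case error of the student is the value of an explicit fractional knapsack problem. The upper bound holds in every dimension, and the matching examples are two-dimensional.
3. **Separation under regularization (Theorem 4.3).** Confidence regularization repairs a loss exactly when $f(0+)<\infty$. On one problem, regularized Hellinger training classifies every point correctly, while cross-entropy classifies none correctly under any transformation of the regularizer.

## 2 Related Work

**Weak-to-strong generalization.** Charikar et al. (2024) relate the gain of a student from a convex class to its disagreement with the teacher. Mulgund and Pabbaraju (2025) and Yao et al. (2025b) extend this to reverse KL, and Xu et al. (2026) give versions without convexity. These results bound a divergence from the truth and do not model flipped labels. Yao et al. (2025b) observe experimentally that reverse KL resists label noise. The equivalence argument of Yao et al. (2025a) builds on Daunas et al. (2024).

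**Losses under label noise.** For hard labels, Long and Servedio (2010) show that random noise can reduce the minimizer of any convex potential to 50% accuracy. Mansour et al. (2023) extend this to asymmetric proper losses. We borrow Long and Servedio's idea of placing much of the mass on short feature vectors. Their theorem does not cover losses that are nonconvex in the logit, such as Hellinger, Jensen–Shannon, Pearson $\chi^2$ and reverse KL.

Symmetric losses have minimizers that are unaffected by hard-label noise (Ghosh et al., 2015; van Rooyen et al., 2015). Long and Servedio (2021) show that this alone does not give accuracy, and they ask which losses balance the two. Theorem 4.2 gives an exact answer for global minimizers within the $f$-divergence family. Its upper bound combines a pointwise regret comparison (Bartlett et al., 2006) with the rescaling of a perfect classifier (Long and Servedio, 2013). Our contribution there is the matching construction. Ben-David et al. (2012) study a related worst-case quantity for convex surrogates under margin conditions.

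**$f$-Divergence.** Wei and Liu (2021) prove robustness results for a different objective, an $f$-divergence between the joint and product laws of predictions and labels. Minimizing an average of reverse KL divergences gives a geometric mean (Amari, 2007), a fact also used in distillation (Di et al., 2026). The tolerance of reverse KL follows directly from this fact. To our knowledge, the converse in Theorem 4.1 is new.

## 3 Preliminaries

### 3.1 Binary $f$-Divergence Losses

A *generator* is a convex function $f:(0,\infty)\to\mathbb R$ with $f(1)=0$ that is not affine on any neighborhood of $1$. We identify generators that agree up to a positive factor and an added multiple of $t-1$.

Let $\sigma(s)=1/(1+e^{-s})$. For a student logit $s$ and a teacher logit $z$, write $p=\sigma(s)$, $q=\sigma(z)$, and

$$\ell(s,z)=q\,f\Big(\frac pq\Big)+(1-q)\,f\Big(\frac{1-p}{1-q}\Big).$$

The student is the first argument, as in the objective of Yao et al. (2025a). We name the two KL losses by their usual roles in W2SG. Cross-entropy (CE) is $\mathrm{KL}(\text{teacher}\,\|\,\text{student})$, and reverse KL is $\mathrm{KL}(\text{student}\,\|\,\text{teacher})$.

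**Table 1.** Standard generators. The last column is used in Appendix B.1.

| Loss | $f(t)$ | $\psi(u)=e^uf''(e^u)$ |
|---|---|---|
| Reverse KL | $t\ln t$ | $1$ |
| Total variation (TV) | $\frac12\lvert t-1\rvert$ | point mass at $0$ |
| Jensen–Shannon (JS) | $\frac12\big(t\ln t-(t+1)\ln\frac{t+1}2\big)$ | $1/(2+2e^u)$ |
| Squared Hellinger | $1-\sqrt t$ | $e^{-u/2}/4$ |
| Pearson $\chi^2$ | $(t-1)^2$ | $2e^u$ |
| Reverse $\chi^2$ | $(t-1)^2/t$ | $2e^{-2u}$ |
| CE | $-\ln t$ | $e^{-u}$ |
| Jeffreys | $(t-1)\ln t$ | $1+e^{-u}$ |

### 3.2 Weak-to-Strong Generalization with Flipped Labels

A *problem* is a finitely supported distribution of triples $(h,y,z)$. Here $h\in\mathbb R^d$ is the student's feature vector, $y\in\{\pm1\}$ is the true label, and $z\ne0$ is the teacher's logit. We require some $w^\star$ with $y\langle w^\star,h\rangle>0$ on the support. The teacher is *exact* if $z=\langle w^\star,h\rangle$ for such a $w^\star$.

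Each soft label is flipped with probability $\eta\in[0,1/2)$, which replaces $z$ by $-z$. The student minimizes

$$R(w)=\mathbb E\,L(\langle w,h\rangle,z),\qquad L(s,z)=(1-\eta)\,\ell(s,z)+\eta\,\ell(s,-z).$$

Its error is $\operatorname{err}(w)=\Pr[y\langle w,h\rangle\le0]$.

Since $L(-s,-z)=L(s,z)$, multiplying a triple by a random sign changes neither $R$ nor $\operatorname{err}$. We therefore write our examples with $y=1$; all of them can be made class-balanced.

**Definition 3.1.** A generator is *$\eta$-tolerant* if, in every problem with an exact teacher, $R$ has a minimizer and every minimizer has error $0$.

It is *$\eta$-fragile* if, for every $\xi\in(0,1)$, there is a problem on three points of $\mathbb R^2$ with an exact teacher in which $R$ has a minimizer and every minimizer has error at least $1-\xi$.

Every generator is $0$-tolerant, so fragility is caused by the noise alone.

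## 4 Theoretical Analysis

### 4.1 Classification of Noise-Tolerant Losses

Let $\kappa=f'_+(1)-f'_-(1)$ and $\Lambda=f'_+(\infty)-f'_+(0+)\in(0,\infty]$.

**Theorem 4.1** (Proved in Appendix B.1). *Reverse KL and TV are the only generators that are $\eta$-tolerant for all $\eta\in(0,1/2)$. More precisely:*

1. *Reverse KL is $\eta$-tolerant for all $\eta<1/2$.*
2. *If $\kappa>0$, then $f$ is $\eta$-tolerant for $\eta<\kappa/(\kappa+\Lambda)$ and $\eta$-fragile for $\kappa/(\kappa+\Lambda)<\eta<1/2$.*
3. *If $\kappa=0$ and $f$ is not reverse KL, then $f$ is $\eta$-fragile for arbitrarily small $\eta>0$.*
4. *The last six generators in Table 1 are $\eta$-fragile for every $\eta\in(0,1/2)$.*

*Proof sketch.* Noise shrinks the best logit at each point toward zero. Unless all logits shrink by a common factor, the head rotates, and a short feature vector can carry almost all the mass to the wrong side. A common factor imposes a functional equation on $f'$. We solve it by comparing its limits at small and large logits, without assuming a second derivative.

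Boundedness therefore does not give tolerance: Hellinger and JS are bounded and fragile. In the examples behind Theorem 4.1, the teacher has low confidence at the misclassified point. The next result covers confident teachers and teachers that make mistakes.

### 4.2 Exact Worst-Case Error

Let $\nu$ be the law of the teacher's margin $Z=yz$, and let $\varepsilon=\nu(Z<0)$ be the teacher's error. Define the pointwise regret

$$\Delta(s,z)=L(s,z)-\min_{s'}L(s',z),$$

extended to $s=\pm\infty$ by limits, which may be infinite. Set

$$W_f(\nu,\eta)=\varepsilon+\max_{0\le a(\cdot)\le1}\Big\{\mathbb E[a(Z);Z>0]\ :\ \mathbb E[a(Z)\Delta(0,Z);Z>0]\le\mathbb E\,\Delta(+\infty,Z)\Big\}.$$

We assume that $\Delta(0,z)>0$ on the support of $\nu$. This always holds for the generators in Table 1. For any other generator, it excludes at most countably many $z$ (Lemma A.1).

**Theorem 4.2** (Proved in Appendix B.2). *Let $\nu$ be a finitely supported law as above with $\varepsilon<1$, and let $0\le\eta<1/2$.*

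1. *In every problem with margin law $\nu$, every sequence with $R(w_n)\to\inf R$ satisfies $\limsup_n\operatorname{err}(w_n)\le W_f(\nu,\eta)$.*
2. *For every $\xi>0$, there is a problem in $\mathbb R^2$ with margin law $\nu$ in which $R$ has a minimizer and every minimizer has error at least $W_f(\nu,\eta)-\xi$.*

*Proof sketch.* A scaled-up perfect classifier has regret $\mathbb E\,\Delta(+\infty,Z)$, which is the knapsack budget. An error at a point where the teacher is right costs at least $\Delta(0,Z)$. To spend the whole budget, we place such points at many widely separated small scales. Lowering their loss then forces almost every other logit to be very large.

**Corollary 4.1** (Proved in Appendix B.3). *Suppose the teacher has constant confidence $\lvert z\rvert=z_0$. Write $\Delta_0=\Delta(0,z_0)>0$ and $\Delta_\pm=\Delta(\pm\infty,z_0)$. Then*

$$W_f=\min\Big\{1,\ \varepsilon+\frac{(1-\varepsilon)\Delta_++\varepsilon\Delta_-}{\Delta_0}\Big\}\ \ge\ \min\{1,3\varepsilon\}.\tag{1}$$

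*For reverse KL and TV, $W_f\to\min\{1,3\varepsilon\}$ as $z_0\to\infty$, at every $\eta<1/2$.*

The factor $3$ is thus the limit of what the choice of divergence alone can achieve.

### 4.3 Separation of Losses under Confidence Regularization

The confidence regularizer of Burns et al. (2023) is the cross-entropy between the student's hardened prediction and its soft prediction. With threshold $1/2$, it equals $\Omega(s)=\ln(1+e^{-\lvert s\rvert})$. Let

$$R_\alpha(w)=R(w)+\alpha\,\mathbb E\,\Omega(\langle w,h\rangle).$$

**Theorem 4.3** (Proved in Appendix B.4). *Fix $\eta\in[0,1/2)$, and consider teachers with constant confidence $z_0$ and error $\varepsilon\in(0,1/2)$.*

1. *Suppose $f(0+)<\infty$. For every $\xi>0$ there is $\alpha_0=\alpha_0(f,z_0,\eta,\xi)$ such that, for all $\alpha\ge\alpha_0$ and all problems, every minimizing sequence of $R_\alpha$ has $\limsup_n\operatorname{err}(w_n)\le2\varepsilon+\xi$.*
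2. *Suppose $f(0+)=\infty$. For every $\alpha\ge0$ there is a one-dimensional problem in which $R_\alpha$ has a minimizer and every minimizer has error $1$.*
3. *For each of CE, Jeffreys and reverse $\chi^2$, there is a single one-dimensional problem with the following property. For all real-valued transformations $v_x$, which may depend on the sample $x$, every minimizer of $R(w)+\mathbb E\,v_x(\Omega(\langle w,h\rangle))$ has error $1$.*

*Proof sketch.* If $f(0+)<\infty$, the loss is bounded in the student's logit. Strong regularization then turns the objective into a count of disagreements with the teacher. For the lower bounds, we compare $w$ with $-w$. These have the same confidence at every point, so the regularizer cancels.

The factor $2$ is optimal for every deterministic rule that chooses a linear head from the law of $(h,z)$, by a standard example. Give $e_1,-e_1,e_2$ masses $\varepsilon,\varepsilon,1-2\varepsilon$, and let $z=z_0$ throughout. The truths $w^\star=(1,1)$ and $w^\star=(-1,1)$ both give teacher error $\varepsilon$. Every head has error at least $2\varepsilon$ under one of them.

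The proof of the equivalence theorem of Yao et al. (2025a, Theorem 4.3) optimizes each sample's prediction separately. Part 3 shows that the resulting agreement of minimizers does not survive even one shared parameter. In that problem every head has error $0$ or $1$. By part 1, strongly regularized Hellinger training reaches error $0$, whereas no transformed regularizer lets CE do so.

## 5 Comparison of Standard Losses

Table 2 evaluates (1) in the limit $z_0\to\infty$. The *breakdown rate* is the smallest $\eta$ at which this limit equals $1$ for a teacher that is always right.

**Table 2.** Worst-case error with confident teachers, derived in Appendix B.3. Errors are capped at $1$, and decimals are rounded.

| Loss | Error at $\eta=0$ | Error at $\varepsilon=0$, $\eta=0.2$ | Breakdown rate |
|---|---|---|---|
| Reverse KL, TV | $3\varepsilon$ | $0$ | none below $1/2$ |
| JS | $4.21\,\varepsilon$ | $0.07$ | $\frac34\log_2\frac43\approx0.311$ |
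| Squared Hellinger | $(3+\sqrt2)\varepsilon$ | $0.21$ | $1-1/\sqrt2\approx0.293$ |
| Pearson $\chi^2$ | $5\varepsilon$ | $4/9$ | $1/4$ |
| CE, Jeffreys, reverse $\chi^2$ | $1$ | $1$ | $0$ |

The table supports one finding of Yao et al. (2025a): Hellinger has a guarantee that CE lacks. The guarantee ends at 29.3% noise, inside the range where Hellinger performed best in their experiments. Its success at 30% and 40% must therefore depend on more than the loss, such as the features or the training procedure.

The last row equals $1$ even without flips. For these losses, a soft label already penalizes large correct logits without bound, so the knapsack budget is infinite.

## 6 Conclusion

Under flipped soft labels, only reverse KL and TV always preserve the decisions of an exact teacher. For imperfect teachers, the worst-case error of an $f$-divergence loss has an exact formula. At constant confidence, the best factor over the teacher's error is $3$ without regularization and $2$ with it. Regularization helps exactly when $f(0+)$ is finite.

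## Limitations

We treat binary labels and global minimization of the population risk, and we do not analyze gradient descent or early stopping. The lower bounds use linear heads without an intercept, as in pairwise reward models, and feature vectors of very different lengths. Restrictions on the features may allow better guarantees. We report no experiments.

# Appendix

## A Definitions and Lemmas

### A.1 Definitions

Write $\rho=\eta/(1-\eta)<1$. Let $\mu$ be the measure on $\mathbb R$ given by

$$\mu((u,v])=f'_+(e^v)-f'_+(e^u).$$

Every neighborhood of $0$ has positive measure, $\mu(\{0\})=\kappa$, and $\mu(\mathbb R)=\Lambda$. For smooth $f$, the density of $\mu$ is the function $\psi$ of Table 1.

For $s<z$, define the open interval

$$I(s,z)=\Big(\ln\frac pq,\ \ln\frac{1-p}{1-q}\Big).$$

It contains $0$, and both endpoints move strictly inward as $s$ increases. Its closure is $\bar I(s,z)$.

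Let $M(z)$ be the set of minimizers of $L(\cdot,z)$. By symmetry, $M(-z)=-M(z)$.

### A.2 Lemmas

**Lemma A.1.** *Let $z>0$ and $0\le\eta<1/2$.*

(a) *$M(z)$ is a nonempty compact interval in $[0,z]$. The function $L(\cdot,z)$ strictly decreases to its left and strictly increases to its right.*

(b) *Suppose $s\in M(z)$, $s<z$, and no endpoint of $I(s,z)$ or $I(-s,z)$ is an atom of $\mu$. Then*
$$\mu(I(s,z))=\rho\,\mu(I(-s,z)).$$
*In particular, $0\notin M(z)$ for all but countably many $z$, and for all $z$ if $f$ is differentiable away from $1$.*

(c) *If $\rho\,\mu((-z,z))<\kappa$, then $M(z)=\{z\}$. If $\rho\,\mu((-z,z))>\kappa$, then $z\notin M(z)$.*

(d) *Let $A(s)=\ell(-s,z)-\ell(s,z)$. Then $L(-s,z)-L(s,z)=(1-2\eta)A(s)$. The function $A$ is nondecreasing, and $A(s)/s$ lies between two positive constants on each interval $(0,C]$.*

*Proof.* The loss $\ell$ is convex in $p$. For $s<z$, its right and left derivatives in $p$ are $-\mu(I(s,z))$ and $-\mu(\bar I(s,z))$. Hence $\ell(\cdot,z)$ strictly decreases up to $z$ and, by symmetry, strictly increases after $z$. This holds for every real $z$. So $L(\cdot,z)$ strictly decreases on $(-\infty,-z]$ and strictly increases on $[z,\infty)$.

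For $\lvert s\rvert<z$, the identity $\ell(s,-z)=\ell(-s,z)$ gives

$$\partial_p^+L=\eta\,\mu(\bar I(-s,z))-(1-\eta)\,\mu(I(s,z)),\qquad \partial_p^-L=\eta\,\mu(I(-s,z))-(1-\eta)\,\mu(\bar I(s,z)).$$

If $s<0$, then $\bar I(-s,z)\subset I(s,z)$, so $\partial_p^+L<0$. Convexity in $p$ now gives (a).

When no endpoint is an atom, the two derivatives agree, and they vanish at a minimizer. This gives the equation in (b). It fails at $s=0$ because $\rho<1$. The endpoints of $I(0,z)$ are nonzero and strictly monotone in $z$, which gives the rest of (b).

At $s=z$, the left derivative is $\eta\,\mu((-z,z))-(1-\eta)\kappa$. This gives (c).

The identity in (d) follows from the definition of $L$. The function $A$ is locally Lipschitz with $A(0)=0$, and almost everywhere

$$\partial_pA=\Big[f'\Big(\frac p{1-q}\Big)-f'\Big(\frac pq\Big)\Big]+\Big[f'\Big(\frac{1-p}{1-q}\Big)-f'\Big(\frac{1-p}q\Big)\Big]\ge0,$$

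since $q>1-q$. For $0<s<z$, this derivative equals $\mu(I(-s,z))+\mu(I(s,z))$, which is at least $\mu(I(0,z))>0$. This proves (d). ∎

**Lemma A.2** (Feller, 1971, Section VIII.8, Lemma 3). *Let $U$ be positive and monotone on $(0,\infty)$. Let $a_n\to\infty$, and let $\lambda_n>0$ satisfy $\lambda_{n+1}/\lambda_n\to1$. Suppose $\lambda_nU(a_nu)$ converges on a dense set of $u$, with a limit that is finite and positive on some interval. Then the limit is $Cu^r$ for some $C>0$ and $r\in\mathbb R$.*

## B Main Proofs

### B.1 Proof of Theorem 4.1

We first show that a generator that is not fragile must shrink all logits by a common factor.

**Lemma B.1.** *If $f$ is not $\eta$-fragile, there is $c\in(0,1]$ with $cz\in M(z)$ for all $z>0$.*

*Proof.* The sets $M(z)/z$ are compact intervals in $[0,1]$. If they intersect pairwise, they have a common point $c$, and $c\ne0$ by Lemma A.1(b).

Otherwise, some $M(z_1)/z_1$ lies strictly to the left of some $M(z_2)/z_2$. We show that $f$ is then fragile. Let $Q=(M(z_1)/z_1)\times(M(z_2)/z_2)$. Choose $\theta\in(0,1)$ and a compact rectangular neighborhood $Q'$ of $Q$ on which $w_1<\theta w_2$.

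Take $y=1$ and the exact teacher $w^\star=(1,1)$. Use the points

$$(z_1,0),\qquad(0,z_2),\qquad\lambda(1,-\theta)$$

with masses $\xi/2$, $\xi/2$ and $1-\xi$, where $\lambda>0$.

Let $R_0$ be the contribution of the first two points to $R$. Its set of minimizers is $Q$. By Lemma A.1(a), there is $\gamma>0$, independent of $\lambda$, such that $R_0\ge\min R_0+\gamma$ outside $Q'$.

The contribution of the third point is nonnegative. At a fixed $w\in Q$, it tends to $0$ as $\lambda\to0$. For small $\lambda$, therefore, $R$ attains its minimum, and does so only in $Q'$. Every minimizer misclassifies the third point. ∎

The next lemma is the main step.

**Lemma B.2.** *Let $\kappa=0$ and $\eta_0\in(0,1/2)$. Suppose that for every $\eta\in(0,\eta_0)$ there is $c=c(\eta)\in(0,1]$ with $cz\in M(z)$ for all $z>0$. Then $f$ is reverse KL.*

*Proof.* For $u>0$, put

$$F(u)=\mu((0,u]),\qquad G(u)=\mu([-u,0)),\qquad H=F+G.$$

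These functions are nondecreasing and tend to $0$ as $u\to0$, and $H>0$.

By Lemma A.1(c), $c<1$. Write $\delta=1-c$ and

$$v=\ln\frac{\sigma(z)}{\sigma(cz)}=\int_{cz}^z\sigma(-t)\,dt.$$

Then

$$\delta z\,\sigma(-z)\le v\le\min\{\delta z/2,\ e^{-cz}\}.\tag{2}$$

The relevant intervals are $I(cz,z)=(-v,\ \delta z-v)$ and $I(-cz,z)=(-cz-v,\ z-v)$. For fixed $\eta$, each endpoint is a nonconstant analytic function of $z$, so it is an atom of $\mu$ for at most countably many $z$. By Lemma A.1(b), all other $z$ satisfy

$$F(\delta z-v)+G(v)=\rho\,\big[F(z-v)+G(cz+v)\big].\tag{3}$$

Call these $z$ *admissible*. They are dense, and all limits below are taken along admissible values. By (2), the right side of (3) lies between $\rho H(cz)$ and $\rho H(z)$.

**Step 1: $F$ is a power.** Take an admissible $z\in[1,2]$. By (2), both arguments on the left of (3) are at least $\delta\sigma(-2)\ge\delta/9$. Hence

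$$H(\delta/9)\le\rho H(2).\tag{4}$$

In particular, $\delta\to0$ as $\eta\to0$.

The function $F$ is not identically zero. Otherwise, for fixed $\eta$ and $z\to\infty$, the left side of (3) would tend to $0$ while the right side stayed at least $\rho H(1)$.

Let $\eta_n=1/n$ for large $n$, with corresponding $\rho_n,c_n,\delta_n$. Fix $0<u'<u<u''$. Choose $z_n$ with $\delta_nz_n\to u'$. Then $v\to0$, and eventually $z_n\le u/\delta_n$. So (3) gives

$$\liminf_n\rho_nH(u/\delta_n)\ge F(u'-).$$

If instead $\delta_nz_n\to u''$, then eventually $c_nz_n\ge u/\delta_n$, and (3) gives

$$\limsup_n\rho_nH(u/\delta_n)\le F(u'').$$

Thus $\rho_nH(u/\delta_n)\to F(u)$ at every continuity point of $F$. By Lemma A.2 and monotonicity, $F(u)=Cu^r$ for all $u>0$. Since $F(0+)=0$, we have $r>0$. Rescale $f$ so that $C=1$.

**Step 2: large logits.** Fix $\eta$, divide (3) by $z^r$, and let $z\to\infty$. Since $v\to0$ and $G$ is monotone, the limit $\beta=\lim_{u\to\infty}G(u)/u^r$ exists in $[0,\infty)$ and satisfies

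$$\delta^r=\rho\,(1+\beta c^r).\tag{5}$$

The constant $\beta$ depends only on $f$.

By (5), $\delta\ge\rho^{1/r}$. So (4) gives $H(\rho^{1/r}/9)\le\rho H(2)$ for all small $\rho$. Consequently, for some constant $C'$,

$$u^r\le H(u)\le C'u^r\qquad\text{for all small }u.\tag{6}$$

**Step 3: small logits.** Fix $\eta$ and let $z\to0$, so that $v\sim\delta z/2$. Both arguments on the left of (3) are asymptotic to $(1-c)z/2$. Both arguments on the right are asymptotic to $(1+c)z/2$.

Let $t=(1-c)/(1+c)$, and take $0<t'<t<t''<1$. Apply (3) with $(1+c)z/2$ slightly below $u$, and again with it slightly above $u$. Monotonicity gives

$$H(t'u)\le\rho H(u)\le H(t''u)\qquad\text{for all small }u.$$

Iterating, $H((t')^ku)\le\rho^kH(u)\le H((t'')^ku)$ for all $k$. Take $k$th roots, use (6), and let $k\to\infty$. This gives $(t')^r\le\rho\le(t'')^r$, and so

$$\rho=\Big(\frac{1-c}{1+c}\Big)^r.\tag{7}$$

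In particular, $c(\eta)$ ranges over an interval. On that interval, (5) and (7) give

$$(1+c)^r=1+\beta c^r.$$

By analyticity, this identity holds for all $c>0$. Letting $c\to0$ gives $\beta c^{r-1}\to r>0$, which forces $r=1$. Thus $F(u)=u$, and (7) gives $\delta=2\eta$.

**Step 4: the negative half-line.** Put $g(u)=G(u)-u$. Since $\delta=\rho(1+c)$, equation (3) becomes

$$g(v)=\rho\,g(cz+v).\tag{8}$$

Fix a continuity point $x$ of $G$. As $\eta\to0$, choose admissible $z_\eta\to x$. Then $v\sim2\eta x\sigma(-x)$ and $\rho\sim\eta$, so

$$\frac{g(v)}v\to\gamma:=\frac{g(x)}{2x\sigma(-x)}.$$

Here $\eta$ takes every small value, $v$ is asymptotic to a constant multiple of $\eta$, and $G$ is monotone. It follows that $G(u)/u\to1+\gamma$ as $u\to0$. So $\gamma$ does not depend on $x$. Hence $g(x)=2\gamma x\sigma(-x)$ at all continuity points of $G$, and by monotonicity for all $x>0$.

Finally, fix $\eta$, multiply (8) by $e^{cz}$, and let $z\to\infty$. Since $v\sim e^{-cz}$, the left side tends to $\gamma$. The right side is $2\gamma\rho cz\,(1+o(1))$. This forces $\gamma=0$.

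Therefore $\mu$ is Lebesgue measure, and $f'(t)$ equals $\ln t$ plus a constant. ∎

*Proof of Theorem 4.1.*

**Part 1.** For reverse KL,

$$\ell(s,z)=p\ln p+(1-p)\ln(1-p)-pz+\ln(1+e^z).$$

So $L(s,z)-\ell(s,(1-2\eta)z)$ does not depend on $s$, and $M(z)=\{(1-2\eta)z\}$. The head $(1-2\eta)w^\star$ minimizes every term of $R$. Any other minimizer must do the same, so it has the same logits and error $0$.

**Part 2.** If $\eta<\kappa/(\kappa+\Lambda)$, then $\rho\Lambda<\kappa$. Lemma A.1(c) gives $M(z)=\{z\}$ for all $z$, and tolerance follows as in part 1.

If $\eta>\kappa/(\kappa+\Lambda)$, the same lemma gives $z\notin M(z)$ for large $z$. It also gives $M(z)=\{z\}$ for small $z$, since $\rho\,\mu((-z,z))\to\rho\kappa<\kappa$. No common factor exists, so $f$ is fragile by Lemma B.1.

**Part 3.** Combine Lemmas B.1 and B.2.

**Part 4.** Suppose a common factor $c$ exists. Then $c<1$ by Lemma A.1(c). Put

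$$a=\frac{1-c}2,\qquad b=\frac{1+c}2,\qquad m=\ln\frac{\cosh(z/2)}{\cosh(cz/2)}>0.$$

Since $\sigma(s)=e^{s/2}/(2\cosh(s/2))$, Lemma A.1(b) reads

$$\int_{m-az}^{m+az}\psi=\rho\int_{m-bz}^{m+bz}\psi.$$

Letting $z\to0$ gives $a=\rho b$. So for every $z>0$, the function $\psi$ has the same average over these two concentric intervals.

However, $\psi(m+t)+\psi(m-t)$ strictly increases in $t>0$. For five of the six generators, this holds because $\psi$ is strictly convex. For JS, it holds because $\psi'(u)=-1/(8\cosh^2(u/2))$ strictly increases with $\lvert u\rvert$, and $\lvert m+t\rvert>\lvert m-t\rvert$. The wider interval therefore has the larger average, a contradiction. Lemma B.1 gives fragility.

The first assertion of the theorem follows from parts 1–3, because $\kappa=\Lambda$ exactly when $f$ is TV. ∎

### B.2 Proof of Theorem 4.2

Let $J(w)=\mathbb E\,\Delta(y\langle w,h\rangle,Z)$, which differs from $R(w)$ by a constant. Let $B=\mathbb E\,\Delta(+\infty,Z)\in(0,\infty]$.

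**Upper bound.** Scaling $w^\star$ shows that $\inf J\le B$. For a head $w$ and $z>0$ in the support, let $a_w(z)=\Pr[y\langle w,h\rangle\le0\mid Z=z]$. By Lemma A.1(a),

$$J(w)\ge\mathbb E[a_w(Z)\Delta(0,Z);Z>0].$$

Also $\operatorname{err}(w)\le\varepsilon+\mathbb E[a_w(Z);Z>0]$. Along a minimizing sequence, every limit point of $a_{w_n}$ is therefore feasible in the definition of $W_f$. This proves part 1.

**Construction.** We may assume $\xi<1$. Let $a$ attain the maximum defining $W_f$. Split $\nu=\nu_1+\nu_2+\nu_3$ as follows:

- $\nu_1$ is the restriction of $\nu$ to $z<0$;
- $\nu_2=(1-\xi)a\nu$ on $z>0$;
- $\nu_3$ is the remaining mass on $z>0$, which is nonzero.

Put $D=\int\Delta(0,z)\,d\nu_2$, so that $D<B$. Choose $T>\max\lvert z\rvert$ so large that the numbers $B_j=\int\Delta(T,z)\,d\nu_j$ satisfy $B_1+B_2+B_3>D$. Since $B_3>0$, we have

$$S:=B_1+B_3+\min\{B_2,D\}>D.$$

For each $z$ in the support, choose $s_z\in M(z)$. It is nonzero and has the sign of $z$. Let $s_{\min}=\min_z\lvert s_z\rvert$.

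Fix $z'$ in the support of $\nu_3$, and write $M(z')/s_{z'}=[m_1,m_2]$, where $m_1>0$. Choose an integer $N\ge2$ with

$$(1-1/N)\,S>D,\qquad m_1>\frac{2m_2}{N-1}.\tag{9}$$

Set $y=1$. Let $i$ be uniform on $\{1,\dots,N\}$, independently of everything else, and let $K$ be large. Assign the features

$$h=\begin{cases}(\lvert s_z\rvert,\ 0)&\text{on }\nu_1,\\ (K^{-i},\ 0)&\text{on }\nu_2,\\ s_z\,(i,\ i+1)&\text{on }\nu_3.\end{cases}$$

The head $(1,1)$ classifies every point correctly, so this is a valid problem. The head $w^\circ=(-1,1)$ has zero regret on $\nu_1$ and $\nu_3$. Thus

$$J(w^\circ)\to D\qquad\text{as }K\to\infty.\tag{10}$$

**Two estimates.** Below, $o(1)$ refers to $K\to\infty$ and is uniform in $w$.

Put $\tau_i=iw_1+(i+1)w_2$. Any two of $\tau_1,\dots,\tau_N$ determine $w$ linearly. So there is a radius $r_0$, independent of $K$, such that $\lVert w\rVert>r_0$ implies $\lvert\tau_i\rvert\ge T/s_{\min}$ for all but at most one $i$. By Lemma A.1(a) and (d), $\Delta(s,z)\ge\Delta(T,z)$ whenever $z>0$ and $\lvert s\rvert\ge T$. Hence $\nu_3$ contributes at least $(1-1/N)B_3$ to $J(w)$ when $\lVert w\rVert>r_0$.

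Let $r_1=\max\{r_0,T/s_{\min}\}$. If $w_1\le r_1$, all logits on $\nu_2$ are at most $r_1/K$. By Lemma A.1(a) and continuity, $\nu_2$ then contributes at least $D-o(1)$.

**Case 1: $w_1>r_1$.** All logits on $\nu_1$ are at least $T$, so $\nu_1$ contributes at least $B_1$.

Among the logits $w_1K^{-i}$ on $\nu_2$, at most one lies in $(T/K,T)$. Each index with logit at least $T$ contributes at least $B_2/N$. Each index with logit at most $T/K$ contributes at least $(D-o(1))/N$. Adding the contribution of $\nu_3$ gives

$$J(w)\ge(1-1/N)\,S-o(1).$$

**Case 2: $w_1\le r_1$ and $\lVert w\rVert>r_0$.** The two estimates give $J(w)\ge D+B_3/2-o(1)$.

**Case 3: $w_1\ge0$ and $\lVert w\rVert\le r_0$.** The contribution of $\nu_3$ is continuous in $w$ and independent of $K$. If it vanished, then $\tau_1,\tau_N\in[m_1,m_2]$. Since $\tau_i$ is affine in $i$, (9) would give

$$-w_1=\tau_{-1}=\tau_1-\frac{2(\tau_N-\tau_1)}{N-1}\ge m_1-\frac{2m_2}{N-1}>0,$$

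a contradiction. So this contribution has a positive minimum $\gamma$ on the compact set under consideration. Hence $J(w)\ge D+\gamma-o(1)$.

**Conclusion.** By (9) and (10), for large $K$ every $w$ in the three cases has $J(w)>J(w^\circ)$. Thus $J$ attains its minimum in the ball of radius $r_0$, and every minimizer has $w_1<0$. Such a head misclassifies all of $\nu_1$ and $\nu_2$. Its error is at least

$$\varepsilon+(1-\xi)(W_f-\varepsilon)\ge W_f-\xi.\qquad∎$$

### B.3 Proof of Corollary 4.1 and Derivation of Table 2

The equality in (1) follows from the definition of $W_f$ and the identity $\Delta(+\infty,-z_0)=\Delta_-$.

As a function of $p$, the regret is convex and vanishes at some $\bar p\in(1/2,1)$. Hence

$$\Delta_0\le\Big(1-\frac1{2\bar p}\Big)\Delta_-\le\frac{\Delta_-}2,$$

which gives the inequality in (1).

For reverse KL, put $\tilde z=(1-2\eta)z_0$. Then $\Delta_\pm=\ln(1+e^{\mp\tilde z})$ and $\Delta_0=\ln\cosh(\tilde z/2)$. So $\Delta_+/\Delta_0\to0$ and $\Delta_-/\Delta_0\to2$.

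For CE, Jeffreys and reverse $\chi^2$, we have $f(0+)=\infty$. So $\Delta_+=\infty$ and $W_f=1$.

For Pearson $\chi^2$, first multiply $\ell$ by $q(1-q)$, which does not change (1). The four remaining losses then extend continuously to $(p,q)\in[0,1]^2$. As $z_0\to\infty$, the noisy loss converges uniformly in $p$ to $(1-\eta)\phi(p)+\eta\phi(1-p)$, where

$$\phi(p)=\begin{cases}1-p&\text{for TV},\\ \ln2+\frac12\big[p\ln p-(1+p)\ln(1+p)\big]&\text{for JS},\\ 1-\sqrt p&\text{for Hellinger},\\ (1-p)^2&\text{for Pearson }\chi^2.\end{cases}$$

Let $m$ be the minimum of this limit over $p\in[0,1]$. Then

$$\Delta_+\to\eta\phi(0)-m,\qquad\Delta_-\to(1-\eta)\phi(0)-m,\qquad\Delta_0\to\phi(\tfrac12)-m.$$

The last limit is positive because $\phi'(\frac12)<0$ and $\eta<1/2$.

At $\eta=0$, the limiting error is $(1+\phi(0)/\phi(\frac12))\,\varepsilon$, capped at $1$. At $\varepsilon=0$, it equals $1$ exactly when $\eta\ge\phi(\frac12)/\phi(0)$.

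The remaining entries use the value of $m$:

- For TV, $m=\eta$, which gives $\min\{1,3\varepsilon\}$ at every $\eta$.
- For Hellinger, $m=1-\sqrt{\eta^2+(1-\eta)^2}$.
- For Pearson $\chi^2$, $m=\eta(1-\eta)$.
- For JS at $\eta=0.2$, numerically $m\approx0.1326$, attained at $p\approx0.941$. ∎

### B.4 Proof of Theorem 4.3

**Part 1.** Since $f(0+)<\infty$, the limits $L_\pm=L(\pm\infty,z_0)$ are finite. By Lemma A.1(d), $\Gamma=L_--L_+$ is positive.

Choose $T$ such that $L(\pm s,z_0)\ge L_\pm-\xi\Gamma$ for all $s\ge T$. Then choose $\alpha_0$ with $\alpha_0\Omega(T)\ge L_-$. For $\alpha\ge\alpha_0$ and all real $s$,

$$L(s,z_0)+\alpha\Omega(s)\ge L_++\Gamma\,\mathbf 1\{s\le0\}-\xi\Gamma.$$

Let $e(w)=\Pr[z\langle w,h\rangle\le0]$ be the rate of disagreement with the teacher. Taking expectations gives

$$R_\alpha(w)\ge L_++\Gamma\,(e(w)-\xi).$$

Scaling $w^\star$ gives $\inf R_\alpha\le L_++\Gamma\varepsilon$. So every minimizing sequence has $\limsup_ne(w_n)\le\varepsilon+\xi$. The claim follows from $\operatorname{err}(w)\le\varepsilon+e(w)$.

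**The example for parts 2 and 3.** Let $y=1$ and $\lambda\in(0,1)$. Put mass $\varepsilon$ on $(h,z)=(1,-z_0)$ and mass $1-\varepsilon$ on $(h,z)=(\lambda,z_0)$. A head $w\in\mathbb R$ has error $0$ if $w>0$, and error $1$ otherwise.

Every regularizer in the theorem takes the same value at $w$ and $-w$. By Lemma A.1(d), the objective at $w$ minus the objective at $-w$ is

$$(1-2\eta)\big[\varepsilon A(w)-(1-\varepsilon)A(\lambda w)\big].\tag{11}$$

It suffices to make (11) positive for every $w>0$ that could be a minimizer.

**Part 2.** Since $f(0+)=\infty$, we have $L(w,-z_0)\to\infty$ as $\lvert w\rvert\to\infty$. Also $R_\alpha(w)\ge\varepsilon L(w,-z_0)$, and $R_\alpha(0)$ does not depend on $\lambda$. So minimizers exist and lie in an interval $[-C,C]$ that is independent of $\lambda$.

On $(0,C]$, the ratio $A(s)/s$ lies between two positive constants. For small $\lambda$, therefore, (11) is positive on all of $(0,C]$.

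**Part 3.** With $q=\sigma(z_0)$, direct computation gives

$$A(s)=\begin{cases}(2q-1)\,s&\text{for CE},\\ (2q-1)\,s+z_0\tanh(s/2)&\text{for Jeffreys},\\ 2(2q-1)\sinh s&\text{for reverse }\chi^2.\end{cases}$$

In each case, $A(\lambda w)\le C\lambda A(w)$ for all $w>0$, where $C=1+z_0/(4q-2)$. Take $\lambda<\varepsilon/C$. Then (11) is positive for every $w>0$, whatever the transformations $v_x$ are. Every minimizer has $w\le0$ and error $1$. ∎
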